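\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\J}{\mathbb{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Characterization of Quasi-Balanceable\\ Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Techakesari and Nurdin showed that an asymptotically stable linear quantum stochastic system, with controllability Gramian $P>0$ in Williamson normal form, is quasi-balanceable exactly when its observability Gramian has a certain block pattern. We give a short proof of this theorem. Necessity follows by transposing one matrix and comparing the norms of its blocks. Sufficiency is the spectral theorem for Hermitian matrices. Neither direction uses a theorem on symplectic diagonalization. For stable systems whose feedthrough matrix is passive, we also reprove that $P=I$ characterizes complete passivity, that the systems with a pure Gaussian steady state are the symplectic transforms of the completely passive ones, and that all of these are quasi-balanceable.
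\end{abstract}

\noindent{\bf Keywords:} Linear quantum stochastic systems, quasi-balanced realizations, Gramians, complete passivity, pure Gaussian states

\section{Introduction}\label{sec:intro}

Optical cavities, parametric amplifiers and networks built from them are commonly modeled as harmonic oscillators coupled linearly to bosonic fields. The resulting linear quantum stochastic systems have state-space descriptions like those of classical control theory, subject to algebraic constraints that express the canonical commutation relations \cite{JNP08}. A change of state coordinates must respect these relations, so it must be symplectic. This limits model reduction, because a symplectic change of coordinates cannot in general diagonalize both Gramians of a system.

In \cite{Nurdin14}, Nurdin introduced quasi-balanced realizations, in which both Gramians are diagonal and give equal weight to the two quadratures of each oscillator. He characterized their existence by a commutator condition, under stability and diagonalizability assumptions. Techakesari and Nurdin \cite[Theorem 7 and Corollary 8]{TN14} then made the condition explicit. Once the controllability Gramian $P>0$ of a stable system is in Williamson normal form, the system is quasi-balanceable if and only if the $2\times2$ blocks of its observability Gramian represent complex numbers and vanish between oscillators with different symplectic eigenvalues of $P$. They also related quasi-balanceability to the dissipative preparation of pure Gaussian states, studied earlier in \cite{KY12,Yamamoto12}.

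Each direction of the proof in \cite{TN14} rests on a further result of symplectic linear algebra. Sufficiency invokes \cite[Theorem 8]{Nurdin14}, which is built on a construction of symplectically normalized eigenvectors. Necessity uses the fact that a symplectic matrix and its transpose fix the same positive Williamson forms. Simultaneous symplectic diagonalization has since been studied in its own right. Kamat and Mishra \cite{KM24} treat positive semidefinite matrices with symplectic kernels, using a semidefinite version of Williamson's theorem and an induction on symplectic complements. Kamat and Tonny \cite{KT26} treat positive operators by direct integrals.

In this paper, we prove the characterization of \cite{TN14}, under its original hypotheses, without any of these tools. The only diagonalization needed is that of a Hermitian matrix by a unitary one. We also give short proofs of the results of \cite{TN14} on complete passivity and pure steady states, which concern stable systems with passive feedthrough. The theorems are due to \cite{TN14,Nurdin14}; our contribution is the simplified derivation. The ideas retained from earlier proofs are identified where they occur.

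Section \ref{sec:prelim} fixes the notation and the class of systems. Section \ref{sec:qb} treats complete passivity and then proves the main result, Theorem \ref{thm:main}, whose proof is independent of the material on passivity. Section \ref{sec:pure} combines the two to treat pure steady states, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $\imath=\sqrt{-1}$. The transpose, conjugate transpose, entrywise imaginary part and Frobenius norm of $M$ are $M^\top$, $M^\dag$, $\Im\{M\}$ and $\|M\|$. Let
\[
\J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \J_n=I_n\otimes\J .
\]
A real matrix $T$ is \emph{symplectic} if $T\J_nT^\top=\J_n$. Such matrices form a group closed under transposition. We call a real matrix $\diag(\sigma_1I_2,\ldots,\sigma_nI_2)$ \emph{paired diagonal}. Paired diagonal matrices commute with one another and with $\J_n$.

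We use the standard real representation of complex matrices: $\rho(Z)$ is obtained from $Z$ by replacing each entry $a+\imath b$ with the block $aI_2+b\J$. Since $\J^2=-I_2$ and $\J^\top=-\J$,
\[
\rho(YZ)=\rho(Y)\rho(Z),\qquad \rho(Z^\dag)=\rho(Z)^\top,\qquad \rho(\imath I_n)=\J_n .
\]
In particular, $\rho(U)$ is orthogonal and symplectic when $U$ is unitary. The blocks $aI_2+b\J$ are exactly the real $2\times2$ matrices that commute with $\J$. Accordingly, we call $M\in\mathbb{R}^{2r\times2s}$ \emph{complex-linear} if $\J_rM=M\J_s$. Sums, products and transposes of complex-linear matrices are complex-linear.

\subsection{The class of linear quantum stochastic systems}

A system $G=(A,B,C,D)$ with $n$ oscillators, $m$ vacuum input fields and $p\le m$ output fields evolves in quadrature form according to
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw .
\]
The four matrices are real and are always assumed to satisfy the physical realizability conditions \cite{JNP08,Nurdin14}
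\begin{align}
A\J_n+\J_nA^\top+B\J_mB^\top&=0,\label{eq:pr1}\\
\J_nC^\top+B\J_mD^\top&=0,\label{eq:pr2}\\
D\J_mD^\top&=\J_p.\label{eq:pr3}
\end{align}
For symplectic $T$, the transformed system $G_T=(TAT^{-1},TB,CT^{-1},D)$ satisfies them too.

The physical parameters are a Hamiltonian $\frac12x^\top Rx$ with $R$ real symmetric, a coupling operator $Kx$ with $K\in\mathbb{C}^{m\times2n}$, and a unitary scattering matrix $S$. Put $V=I_m\otimes[\,1\ \ \imath\,]$, so that $\frac12Vw$ is the vector of input annihilation processes. The usual formulas \cite[Section 2.2]{TN14} then read
\[
A=2\J_n(R+\Im\{K^\dag K\}),\qquad B=2\J_n\Im\{K^\dag SV\}.
\]
As $V$ maps $\mathbb{R}^{2m}$ bijectively onto $\mathbb{C}^m$, there is a unique real $N$ with $K=SVN$. Since $V^\dag V=I+\imath\J_m$,
\begin{equation}\label{eq:RN}
A=2\J_n(R+N^\top\J_mN),\qquad B=2\J_nN^\top\J_m .
\end{equation}
Conversely, every pair $(A,B)$ satisfying \eqref{eq:pr1} has this form, with $N^\top=\frac12\J_nB\J_m$ and the symmetric matrix $R=\frac14(A^\top\J_n-\J_nA)$.

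\section{Quasi-balanced realizations}\label{sec:qb}

We call $G$ \emph{stable} if $A$ is Hurwitz. Its controllability and observability Gramians are then the unique solutions of
\begin{equation}\label{eq:lyap}
AP+PA^\top+BB^\top=0,\qquad QA+A^\top Q+C^\top C=0 .
\end{equation}
Both are symmetric and positive semidefinite. By uniqueness, the Gramians of $G_T$ are
\[
P_T=TPT^\top,\qquad Q_T=T^{-\top}QT^{-1}.
\]
The system is \emph{quasi-balanceable} if $P_T$ and $Q_T$ are both paired diagonal for some symplectic $T$. Their diagonal values are then automatically the symplectic eigenvalues of $P$ and $Q$, because $\J_nP_T$ is similar to $\J_nP$ and $\J_nQ_T$ is similar to $\J_nQ$.

\subsection{Completely passive systems}

We call the feedthrough matrix $D$ \emph{passive} if it consists of the first $2p$ rows of an orthogonal symplectic matrix. An orthogonal symplectic matrix commutes with $\J_m$, so a passive $D$ is complex-linear. As in \cite[Section 3.1]{TN14}, the system is \emph{completely passive} if $D$ is passive, $R\J_n=\J_nR$, and $K$ has the column pattern $[\,M_1\ \ \imath M_1\ \cdots\ M_n\ \ \imath M_n\,]$. The last condition says that $K\J_n=-\imath K$.

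We first restate this definition in terms of $A$ and $B$. The restatement is standard; compare \cite[Appendix B]{YY16}.

\begin{proposition}\label{prop:passive}
A system with passive $D$ is completely passive if and only if $A$ and $B$ are complex-linear.
\end{proposition}

\begin{proof}
From $V\J_m=-\imath V$ we get $K\J_n+\imath K=SV(N\J_n-\J_mN)$. Thus $K$ has the required pattern exactly when $N$ is complex-linear, which by \eqref{eq:RN} means that $B$ is. In that case $N^\top\J_mN$ is complex-linear, so $R$ is complex-linear exactly when $A$ is.
\end{proof}

The next lemma combines \cite[Lemmas 3 and 4]{TN14}, the first of which comes from \cite{Nurdin14}. One computation gives both directions.

\begin{lemma}\label{lem:passive}
A stable system with passive $D$ is completely passive if and only if $P=I$.
\end{lemma}

\begin{proof}
Put $W=A+A^\top+BB^\top$ and $X=\J_nB-B\J_m$. By \eqref{eq:lyap}, $P=I$ if and only if $W=0$. Substituting for $B\J_mB^\top$ from \eqref{eq:pr1} gives
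\begin{align*}
\|X\|^2&=2\tr(BB^\top)-2\tr(B\J_mB^\top\J_n^\top)=2\tr W,\\
XB^\top&=\J_nBB^\top+A\J_n+\J_nA^\top=\J_nW+(A\J_n-\J_nA).
\end{align*}
If $W=0$, the first line gives $X=0$, and the second then gives $A\J_n=\J_nA$. Conversely, if $X=0$ and $A\J_n=\J_nA$, the second line gives $W=0$. Now apply Proposition \ref{prop:passive}.
\end{proof}

The idea of extracting a vanishing sum of squares from the Lyapunov equation appears in the proofs of \cite[Theorem 1]{KY12} and \cite[Lemma 4]{TN14}. There it is carried out on the real and imaginary parts of $K$. Here the sum is the single trace $2\tr W$.

\subsection{Characterization of quasi-balanceable systems}

We now come to the main result. The equivalence of (i) and (iii) is \cite[Theorem 7]{TN14}.

\begin{theorem}\label{thm:main}
Let $G$ be a stable system with $P=\diag(\sigma_1I_2,\ldots,\sigma_nI_2)>0$, and partition $Q=[Q_{jk}]_{j,k=1}^n$ into $2\times2$ blocks. The following are equivalent.
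\begin{enumerate}
\item[(i)] $G$ is quasi-balanceable.
\item[(ii)] $\J_nPQ$ is skew-symmetric, that is, $\J_nPQ=QP\J_n$.
\item[(iii)] There are real numbers $a_{jk}=a_{kj}$ and $b_{jk}=-b_{kj}$ such that
\begin{equation}\label{eq:pattern}
Q_{jk}=\begin{bmatrix}a_{jk}&b_{jk}\\-b_{jk}&a_{jk}\end{bmatrix}\quad\text{for all }j,k,
\qquad Q_{jk}=0\quad\text{whenever }\sigma_j\ne\sigma_k .
\end{equation}
\end{enumerate}
When they hold, $G$ is quasi-balanced by an orthogonal symplectic $T$ with $P_T=P$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). For any symplectic $T$ we have $P_TQ_T=TPQT^{-1}$ and $T^\top\J_nT=\J_n$, so
\begin{equation}\label{eq:congruence}
\J_nPQ=T^\top(\J_nP_TQ_T)\,T .
\end{equation}
If $P_T$ and $Q_T$ are paired diagonal, then $\J_nP_TQ_T$ is skew-symmetric, and hence so is $\J_nPQ$.

(ii)$\Rightarrow$(iii). The $(j,k)$ block of (ii) reads
\[
\sigma_j\,\J Q_{jk}=\sigma_k\,Q_{jk}\J .
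\]
Since $\J$ is orthogonal, taking norms gives $\sigma_j\|Q_{jk}\|=\sigma_k\|Q_{jk}\|$. So either $Q_{jk}=0$ or $\sigma_j=\sigma_k$. In both cases $Q_{jk}$ commutes with $\J$, and thus equals $a_{jk}I_2+b_{jk}\J$. The relations on $a_{jk}$ and $b_{jk}$ express $Q=Q^\top$.

(iii)$\Rightarrow$(i). We have $Q=\rho(H)$ with $H=[a_{jk}+\imath b_{jk}]$ Hermitian, and $H$ is block diagonal when the indices are grouped by the value of $\sigma_j$. Diagonalizing each of these blocks gives a unitary $U$ that commutes with $\diag(\sigma_1,\ldots,\sigma_n)$ and makes $UHU^\dag$ real diagonal. Then $T=\rho(U)$ is orthogonal and symplectic, $P_T=P$, and $Q_T=\rho(UHU^\dag)$ is paired diagonal.
\end{proof}

The proof uses nothing about $Q$ beyond its symmetry. Replacing $(P,Q,T)$ by $(Q,P,T^{-\top})$ therefore gives the dual statement noted in \cite{TN14}: a stable system with paired diagonal $Q>0$ is quasi-balanceable if and only if $P$ has the pattern \eqref{eq:pattern} relative to the diagonal values of $Q$.

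Let us compare this with the original argument. Reading the pattern off a block identity is the approach of \cite{TN14}, whose identity $\J_nP^{-1}QP\J_n=-Q$ is equivalent to (ii). It is derived there by choosing $T$ with $TPT^\top=P$ and using $T^\top PT=P$ as well. The equivalence of these two equations is built into \cite[Definition 6]{TN14}, but it needs an argument. For instance, only the first holds for
\[
P=\diag(I_2,4I_2),\qquad T=\begin{bmatrix}0&\frac12I_2\\2I_2&0\end{bmatrix}.
\]
For symplectic $T$ the equivalence is true, as a consequence of the description of the symplectic stabilizer of $P$; see, e.g., the lemma on stabilizers of covariance matrices in \cite{Mamon25}. Identity \eqref{eq:congruence} holds for every symplectic $T$, so we need neither the special choice of $T$ nor the stabilizer. In the other direction, the spectral theorem replaces \cite[Theorem 8]{Nurdin14}. Diagonalizing within the eigenspaces of a commuting matrix is of course classical, and a fibrewise version is used in \cite{KT26}.

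For general $P>0$, recall Williamson's theorem \cite{Williamson36}: for every real symmetric positive definite $P$ of even order, there is a symplectic $T_0$ such that $T_0PT_0^\top$ is paired diagonal. It is needed only to know that the matrix $T_0$ in the next statement exists. We obtain \cite[Corollary 8]{TN14} and, for $P>0$, the commutator criterion of \cite[Theorem 8]{Nurdin14}.

\begin{corollary}\label{cor:general}
Let $G$ be stable with $P>0$, and let $T_0$ be any symplectic matrix such that $T_0PT_0^\top=\diag(\sigma_1I_2,\ldots,\sigma_nI_2)$. Then $G$ is quasi-balanceable if and only if $T_0^{-\top}QT_0^{-1}$ has the pattern \eqref{eq:pattern}. This holds if and only if $\J_nP$ commutes with $Q\J_n$.
\end{corollary}

\begin{proof}
The symplectic matrices form a group, so $G$ is quasi-balanceable exactly when $G_{T_0}$ is. Theorem \ref{thm:main} applied to $G_{T_0}$ gives the first claim. By \eqref{eq:congruence}, condition (ii) for $G_{T_0}$ is equivalent to $\J_nPQ=QP\J_n$. The second claim follows because $[\J_nP,Q\J_n]=(\J_nPQ-QP\J_n)\J_n$.
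\end{proof}

\section{Application: Systems with a pure Gaussian steady state}\label{sec:pure}

A stable system driven by vacuum fields has a Gaussian steady state with covariance matrix $P$. As in \cite{KY12,TN14}, we use the standard description of purity: this state is pure if and only if $P=FF^\top$ for some symplectic $F$. The following theorem collects \cite[Theorem 5, Lemma 10 and Corollary 11]{TN14}. The passage from a pure steady state to a passive system was first obtained in \cite{Yamamoto12}.

\begin{theorem}\label{thm:pure}
Let $G$ be a stable system with passive $D$. Its steady state is pure if and only if $G=G'_F$ for some stable completely passive system $G'$ and some symplectic $F$. In that case $G$ is quasi-balanced by $T=\rho(U)F^{-1}$ for some unitary $U$, and $P_T=I$. In particular, all symplectic eigenvalues of $P$ equal $1$.
\end{theorem}

\begin{proof}
For symplectic $F$, the system $G'=G_{F^{-1}}=(A',B',C',D)$ is stable and has controllability Gramian $F^{-1}PF^{-\top}$. By Lemma \ref{lem:passive}, it is completely passive if and only if $P=FF^\top$. This proves the first claim.

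In that case $A'$, $B'$ and $D$ are complex-linear, and so is $C'$ by \eqref{eq:pr2}. If $Q'$ is the observability Gramian of $G'$, then $\J_nQ'\J_n^\top$ solves the same Lyapunov equation as $Q'$. By uniqueness, $\J_nQ'=Q'\J_n$. This is condition (ii) of Theorem \ref{thm:main} for $G'$, whose controllability Gramian is $I$. The proof of that theorem supplies $\rho(U)$.
\end{proof}

Two single-oscillator examples delimit this result. In both, \eqref{eq:pr1}--\eqref{eq:pr3} and \eqref{eq:lyap} are checked by substitution, using $M\J M^\top=(\det M)\J$ for $2\times2$ matrices $M$.

\begin{example}
Take
\[
A=-\tfrac12I_2,\qquad B=[\,-\sqrt2I_2\ \ \diag(1,-1)\,],\qquad C=\sqrt2I_2,\qquad D=[\,I_2\ \ 0\,].
\]
Then $P=3I_2$ and $Q=2I_2$, so the system is already quasi-balanced. Its steady state is not pure, since $\det P\ne1$. Thus, as observed with a different example in \cite{TN14}, the quasi-balanceable class strictly contains the symplectic transforms of stable completely passive systems.
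\end{example}

\begin{example}
Take $A=-\frac12I_2$, $B=-I_2$ and $C=D=\diag(2,\frac12)$, which is a cavity followed by an ideal squeezer. Then $P=I_2$, so the steady state is pure. However, $Q=\diag(4,\frac14)$ violates \eqref{eq:pattern}, so the system is not quasi-balanceable. The hypothesis on $D$ in Theorem \ref{thm:pure} therefore cannot be dropped. It is stated in \cite[Lemma 10]{TN14} and must also be understood in \cite[Corollary 11]{TN14}, which is deduced from that lemma.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For a stable system with $P>0$ in Williamson normal form, the characterization of quasi-balanceability reduces to three observations. The matrix $\J_nPQ$ transforms by congruence, its skew-symmetry forces the block pattern of $Q$, and that pattern describes a block diagonal Hermitian matrix. For $P>0$, the commutator criterion on which the original proof depended becomes a corollary. Together with one trace identity, the same argument gives the parameterization and quasi-balanceability of stable systems with passive feedthrough and a pure Gaussian steady state.

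\end{document}
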